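# Smoothed Analysis of the Fixed-Charge Transportation Problem: A Size-Independent Ratio under Laplace Noise and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-charge transportation problem (FCTP) has no constant-factor approximation unless P = NP, and its LP bound can be arbitrarily weak even for one sink. We show that both obstacles disappear when supplies and demands are suitably perturbed, while lanes and costs remain arbitrary. Let every supply and demand be multiplied by $e^{\zeta}$ and rounded up, with independent Laplace variables $\zeta$ of scale $\sigma\le1$, and condition on feasibility. A randomized LP heuristic then meets all constraints exactly and has expected ratio $O(1/\sigma)$, whatever the number $N$ of suppliers and sinks. This holds for all non-decreasing concave lane costs. The usual LP bound is within a factor $O(1/\sigma)$ of the optimum with probability 0.99. The dependence on $\sigma$ is nearly optimal: for every sufficiently small fixed $\sigma$, any polynomial algorithm has ratio $\Omega(1/(\sigma\log(1/\sigma)))$ unless NP = RP. For Gaussian and uniform noise we obtain the weaker ratios $O(\sqrt{\log N}/\sigma)$ and $O(\sqrt{N/\sigma})$, with infeasible draws counted as zero.

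*Key words:* fixed-charge transportation problem, smoothed analysis, linear programming relaxation, approximation algorithms, hardness of approximation

## 1 Introduction

In the fixed-charge transportation problem (FCTP), suppliers $i\in I$ with capacities $b_i$ serve sinks $j\in J$ with demands $b_j$ over a set $E\subseteq I\times J$ of lanes. A lane has a unit cost $c_{ij}\ge0$ and a fixed charge $f_{ij}\ge0$. The problem reads

$$Z=\min\sum_{(i,j)\in E}\big(c_{ij}x_{ij}+f_{ij}y_{ij}\big)\tag{1}$$

$$\text{s.t.:}\quad\sum_jx_{ij}\le b_i\quad\text{for }i\in I,\tag{2}$$

$$\sum_ix_{ij}=b_j\quad\text{for }j\in J,\tag{3}$$

$$0\le x_{ij}\le\min\{b_i,b_j\}\,y_{ij},\quad y_{ij}\in\{0,1\}\quad\text{for }(i,j)\in E.\tag{4}$$

All data are integers. We call $b_v\ge1$ the *size* of the node $v\in I\cup J$ and put $N=|I|+|J|$.

The classical heuristic of Balinski (1961) solves the LP relaxation and pays for the lanes it uses. For one sink this is the greedy method studied by Görtz and Klose (2006). They prove that both its solution and the LP bound $Z^{LP}$ can be arbitrarily far from $Z$. On their random test problems, however, its average error is about 0.1%. Their bad instances rely on a coincidence: the cheap suppliers miss the demand by a tiny amount. This suggests a question about the general problem. Is the FCTP hard to approximate only because of such coincidences among the sizes, or can the costs and lanes alone make it so?

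In the worst case the FCTP is very hard. Chen et al. (2025) reduce the directed Steiner tree problem to it. The label-cover hardness of fixed-cost flow (Even et al., 2005) also carries over, by the usual transformation of a network into a transportation problem. Constant ratios are known for special costs, such as equal fixed charges (Chen et al., 2025), and for related metric network models (Zhao and Xiao, 2026).

Two earlier results are closest to our question. Hirsch and Dantzig (1968) observed that linear programming solves non-degenerate problems if all fixed charges are equal. For arbitrary costs, Chen et al. (2025) obtain cost $O(Z/\epsilon)$ if the algorithm may change every demand by a factor $1\pm\epsilon$ of its own choice. This does not give a feasible solution to a prescribed instance, perturbed or not. General probabilistic analyses of integer programs assume random costs and few constraints (Dyer and Frieze, 1989), or need a pseudo-polynomial algorithm (Röglin and Vöcking, 2007).

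We use the smoothed analysis of Spielman and Teng (2004). An adversary fixes the lanes, the costs and nominal sizes $\bar b_v>0$. The actual sizes are

$$b_v=\lceil\bar b_v\,e^{\zeta_v}\rceil,\tag{5}$$

where the $\zeta_v$ are independent. *Laplace noise of scale $\sigma$* means that they have density $e^{-|z|/\sigma}/(2\sigma)$. For this noise we determine the best polynomial-time ratio up to a factor $O(\log(1/\sigma))$, assuming NP ≠ RP. It is about $1/\sigma$ and does not grow with $N$.

Sect. 2 introduces the linear programs, and Sect. 3 isolates the property of the distribution that is needed. Sect. 4 proves the main result (Prop. 3), treats Gaussian and uniform noise, and bounds the integrality gap. Sect. 5 proves the lower bound (Prop. 6), and Sect. 6 concludes.

## 2 Linear programming relaxation

We allow more general costs than (1). Lane $e$ has a non-decreasing concave cost function $g_e:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$ with $g_e(0)=0$, computable in polynomial time. Then $Z=Z(b)$ is the minimum of $\sum_eg_e(x_e)$ over the integer vectors $x\ge0$ that satisfy (2) and (3). We call $b$ *feasible* if such a vector exists. The FCTP is the case $g_e(x)=f_e+c_ex$ for $x>0$, since it has an integer optimal solution. By concavity, $g_e(x)/x$ is non-increasing.

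We separate the sizes $b$ in the constraints from the sizes $h$ that are used to linearize the costs. Given a positive integer vector $h$ and a budget $B\in[1,\infty]$, define for $e=(i,j)$

$$u_e=\max\{x\in\mathbb Z:\ 0\le x\le\min\{h_i,h_j\},\ g_e(x)\le B\}.$$

The lane is *closed* if $u_e=0$, that is, if $g_e(1)>B$. Otherwise let

$$\gamma_e=g_e(u_e)\le B,\qquad r_e=\gamma_e/u_e.$$

These numbers depend on $h$ and $B$ only. After deleting the closed lanes, consider

$$L(b,h,B)=\min\Big\{\sum_er_ex_e:\ x\ge0\text{ satisfies (2), (3)}\Big\},\tag{6}$$

with $L=\infty$ if there is no solution. We put $Z^{LP}=L(b,b,\infty)$. For the FCTP this is the value of the LP relaxation of (1)–(4).

If $L$ is finite, let $x(b,h,B)$ be the lexicographically smallest optimal solution for a fixed ordering of the lanes. It is a vertex and hence integer, and it can be computed in polynomial time. Put

$$F(b,h,B)=\sum_{e:\ x_e(b,h,B)>0}\gamma_e.$$

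**Lemma 1.**

(a) $L(b,h,B)$ is non-increasing in $B$.

(b) If $B\ge Z(b)$, then $L(b,b,B)\le Z(b)$.

(c) The true cost of $x(b,h,B)$ is at most $L(b,h,B)+F(b,h,B)$.

*Proof.* (a) Raising $B$ closes no lane and raises no $r_e$.

(b) An optimal solution $x^*$ has $x_e^*\le\min\{b_i,b_j\}$ and $g_e(x_e^*)\le B$. Hence $x_e^*\le u_e$, and so $r_ex_e^*\le g_e(x_e^*)$.

(c) We have $g_e(x)\le\gamma_e$ for $x\le u_e$, and $g_e(x)\le r_ex$ for $x\ge u_e$. □

For $e=(i,j)$, let $\chi_e$ be the vector with entry 1 at the nodes $i$ and $j$ and 0 elsewhere. Let $\mathbf 1_e$ be the unit flow on $e$.

**Lemma 2.** Fix $h$ and $B$. If $x_e(b)>0$, then $x(b+t\chi_e)=x(b)+t\mathbf 1_e$ for every integer $t\ge0$.

*Proof.* Order vectors first by $\sum_er_ex_e$ and then lexicographically. Let $x=x(b)$ and $x'=x+t\mathbf 1_e$. The vector $x'$ is feasible for $b+t\chi_e$. Suppose that a feasible vector $x''$ precedes it. Then

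$$x+\epsilon(x''-x')=(1-\epsilon)x+\epsilon(x''-t\mathbf 1_e)$$

precedes $x$ for $0<\epsilon<1$. Both $x$ and $x''-t\mathbf 1_e$ satisfy (2) and (3) for $b$, and only the $e$-th entry of the latter can be negative. Since $x_e>0$, the combination is feasible for small $\epsilon$. This contradicts the choice of $x$. □

## 3 Smooth supplies and demands

Let $0<\delta\le1/10$. A probability distribution $p$ on the feasible size vectors is called *$\delta$-smooth* if

$$p(b+t\chi_e)\ge\tfrac12\,p(b)\tag{7}$$

for all $b$, all lanes $e=(i,j)$ and all integers $0\le t\le\delta\min\{b_i,b_j\}$. The sizes need not be independent. Condition (7) is a one-sided relative of the log-Lipschitz condition of Dadush and Huiberts (2020).

**Proposition 1.** *Let $0<\sigma\le1$. Suppose that the density $\rho$ of the variables $\zeta_v$ in (5) satisfies*

$$\rho(z+y)\ge e^{-y/\sigma}\rho(z)\quad\text{for all }z\text{ and all }y\ge0,\tag{8}$$

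*as Laplace noise of scale $\sigma$ does. Then the distribution of $b$, conditioned on feasibility, is $(\sigma/10)$-smooth.*

*Proof.* The variable $\bar b_ve^{\zeta_v}$ has density $\varphi(y)=\rho(\ln(y/\bar b_v))/y$. By (8),

$$\varphi(y+t)\ge(1+t/y)^{-1-1/\sigma}\varphi(y)\ge e^{-2t/(\sigma y)}\varphi(y).$$

Let $k$ and $t$ be integers with $1\le t\le\sigma k/10$. Then $k\ge10$, so every $y\in(k-1,k]$ is at least $0.9k$. Integrating over this interval gives

$$\Pr[b_v=k+t]\ge e^{-2/9}\Pr[b_v=k].$$

Two sizes change in (7), and $e^{-4/9}>1/2$. If $b$ is feasible, so is $b+t\chi_e$. Conditioning therefore preserves (7). □

By the same argument, one may also condition on total supply being equal to total demand.

The idea of the analysis is as follows. If the LP uses a lane lightly, then by Lemma 2 there is a nearby size vector for which it uses the lane substantially. By (7), that vector is almost as likely. A difficulty is that changing $b$ also changes the usual relative costs $c_{ij}+f_{ij}/\min\{b_i,b_j\}$, so that Lemma 2 does not apply. We therefore linearize at a noisy copy $h$ of $b$, in the spirit of differential privacy (Dwork et al., 2006).

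Independently for each node $v$, let $h_v$ be *the larger of two independent uniform draws from $\{1,\dots,b_v\}$*. The joint distribution of $b$ and $h$ is

$$P(b,h)=p(b)\prod_v\frac{2h_v-1}{b_v^2}\quad\text{for }h\le b,\tag{9}$$

and $P(b,h)=0$ otherwise.

**Lemma 3.**

(a) For fixed $b$ and $B$, the expectation of $L(b,h,B)$ is at most $3L(b,b,B)$.

(b) If $p$ is $\delta$-smooth, then $P(b+t\chi_e,h)\ge P(b,h)/3$ for every lane $e=(i,j)$ and every integer $0\le t\le\delta\min\{h_i,h_j\}$.

*Proof.* (a) The closed lanes do not depend on $h$. For any other lane, linearizing at $h$ instead of $b$ does not raise $\gamma_e$. It divides $u_e$ by at most

$$\max\{b_i/h_i,\ b_j/h_j\}\le b_i/h_i+b_j/h_j-1.$$

Moreover, $\mathbb E[b_v/h_v]=\sum_{k=1}^{b_v}(2k-1)/(kb_v)\le2$. Each $r_e$ thus grows by an expected factor of at most 3. The claim follows by inserting $x(b,b,B)$ into (6).

(b) We may assume $h\le b$. In (9), the factor $p$ loses at most a factor 2. The product loses at most $(1+\delta)^4<3/2$. □

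## 4 Approximation results

### 4.1 An $O(1/\delta)$-approximation algorithm

The algorithm uses neither $\delta$ nor any other knowledge of $p$. Its budget discards lanes that are too expensive, much as the single-sink analysis of Görtz and Klose (2006) discards big suppliers. Linearizing over a reduced capacity goes back to Herer et al. (1996). In what follows, budgets are taken from $\{1,2,4,\dots\}$.

**Step 1:** If the lanes with $g_e\equiv0$ admit a feasible solution, return it. Otherwise find the smallest budget $B_0$ with $L(b,b,B_0)\le B_0$, and set $B^*=4B_0$.

**Step 2:** Draw $h$ as in Sect. 3.

**Step 3:** If $L(b,h,B^*)\le B^*$, return $x(b,h,B^*)$. Otherwise go back to Step 2.

Let $Z^H$ be the true cost of the solution, and let $Y=F(b,h,B^*)/B^*$ for the accepted $h$. If the algorithm stops in Step 1, put $Y=0$ and $Z^H/Z=1$.

**Proposition 2.** *For every feasible $b$, each pass through Step 3 succeeds with probability at least $1/4$, so the expected running time is polynomial. Furthermore,*

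$$Z^H/Z\le8(1+Y).\tag{10}$$

*Proof.* A lane with $g_e\not\equiv0$ has $g_e(1)\ge1$. If Step 1 does not stop, we therefore have $Z\ge1$. By Lemma 1(b), the smallest budget $B\ge Z$ passes the test of Step 1. Hence $B_0<2Z$ and $B^*<8Z$.

By Lemmas 1(a) and 3(a), $L(b,h,B^*)$ has expectation at most $3B_0$. Markov's inequality gives the success probability. Finally, Lemma 1(c) gives $Z^H\le(1+Y)B^*$. □

The next lemma is the core of the analysis. It compares the charges $F$ of the used lanes with the amount $L$ that the LP pays. The proof translates the random data and compares probabilities, a device familiar from Kalai and Vempala (2005).

**Lemma 4.** Let $p$ be $\delta$-smooth. For every $h$, every budget $B$ and every integer $k\ge1$,

$$\sum_{b:\ L(b)\le B}P(b,h)\,F(b)^k\ \le\ \Big(\frac3\delta\Big)^k\sum_{b:\ L(b)\le(1+k\delta)B}P(b,h)\,L(b)^k,$$

where $L(b)=L(b,h,B)$ and $F(b)=F(b,h,B)$.

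*Proof.* Put $t_e=\lfloor\delta u_e\rfloor$. Fix a sequence $e_1,\dots,e_k$ of lanes that are not closed, with repetitions allowed. Consider any $b$ with $L(b)\le B$ for which $x(b)$ uses all of these lanes, and let

$$b'=b+\sum_{l=1}^kt_{e_l}\chi_{e_l}.$$

The added vector does not depend on $b$, so the map $b\mapsto b'$ is injective. Applying Lemma 2 $k$ times gives

$$x(b')=x(b)+\sum_{l=1}^kt_{e_l}\mathbf 1_{e_l}.$$

Three estimates follow.

1. Since $r_et_e\le\delta\gamma_e\le\delta B$, we have $L(b')\le(1+k\delta)B$.
2. Since $x(b)$ is integer, every lane $e$ of the sequence has $x_e(b')\ge1+t_e\ge\delta u_e$. Hence $\gamma_e\le r_ex_e(b')/\delta$.
3. Applying Lemma 3(b) $k$ times gives $P(b,h)\le3^kP(b',h)$.

Summing over the vectors $b$ under consideration, we obtain

$$\sum_{\substack{b:\ L(b)\le B\\ x_{e_l}(b)>0\ \forall l}}P(b,h)\prod_{l=1}^k\gamma_{e_l}\ \le\ \Big(\frac3\delta\Big)^k\sum_{b':\ L(b')\le(1+k\delta)B}P(b',h)\prod_{l=1}^kr_{e_l}x_{e_l}(b').$$

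Now sum over all sequences. The products on the left add up to $F(b)^k$, and those on the right to $L(b')^k$. □

We can now prove the main result. It bounds the ratio on the instance actually drawn, and not merely the quotient of two expectations.

**Proposition 3.** *Let the lanes and their non-decreasing concave costs be arbitrary, and let $b$ have a $\delta$-smooth distribution, $\delta\le1/10$. Then*

$$\mathbb E\big[Z^H/Z\big]\le64/\delta,$$

*and for every integer $k\ge1$,*

$$\Pr\big[Z^H/Z>50(1/\delta+k)\big]\le8\cdot2^{-k}.\tag{11}$$

*In particular, under Laplace noise of scale $\sigma\le1$, conditioned on feasibility, the expected ratio is at most $640/\sigma$.*

*Proof.* By Prop. 2, the probability that the sizes are $b$ and the accepted vector is $h$ is at most $4P(b,h)$. An accepted vector satisfies $L(b,h,B^*)\le B^*$. The budget $B^*$ depends on $b$, so we bound its contribution by a sum over all budgets. With $\vartheta=1+k\delta$, Lemma 4 gives

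$$\begin{aligned}\mathbb E[Y^k]&\le4\sum_B\sum_h\ \sum_{b:\ L(b,h,B)\le B}P(b,h)\Big(\frac{F(b,h,B)}B\Big)^k\\&\le4\Big(\frac3\delta\Big)^k\sum_{b,h}P(b,h)\sum_{B:\ L(b,h,B)\le\vartheta B}\Big(\frac{L(b,h,B)}B\Big)^k.\end{aligned}$$

Fix $b$ and $h$, and let $B_1$ be the smallest budget in the innermost sum. By Lemma 1(a), $L(b,h,2^lB_1)\le\vartheta B_1$ for all $l\ge0$. That sum is therefore at most $\vartheta^k\sum_{l\ge0}2^{-lk}\le2\vartheta^k$. Hence

$$\mathbb E[Y^k]\le8\,\big(3(1/\delta+k)\big)^k.\tag{12}$$

For $k=3$, Jensen's inequality gives $\mathbb E[Y]\le6/\delta+18$. By (10), the expected ratio is at most $48/\delta+152\le64/\delta$.

By (12) and Markov's inequality, $Y$ exceeds $6(1/\delta+k)$ with probability at most $8\cdot2^{-k}$. Otherwise (10) bounds the ratio by $8+48(1/\delta+k)\le50(1/\delta+k)$. □

### 4.2 Gaussian and uniform noise

Densities with lighter upper tails violate (8). Following Dadush and Huiberts (2020), we dominate them by densities with an exponential tail.

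**Proposition 4.** *Let $0<\sigma\le1$, and count the ratio $Z^H/Z$ as zero if $b$ is infeasible. If the $\zeta_v$ in (5) are centered Gaussian with standard deviation $\sigma$, the expected ratio is $O(\sqrt{\log N}/\sigma)$. If they are uniform on $[-\sigma,\sigma]$, it is $O(\sqrt{N/\sigma})$.*

*Proof.* Suppose that $\rho\le(1+\eta)\rho'$, where the density $\rho'$ satisfies (8) with parameter $\sigma'\le1$. Every event is then at most $e^{N\eta}\le2^{2N\eta}$ times as likely under $\rho$ as under $\rho'$. By Prop. 1 and (11), the ratio exceeds

$$50\big(10/\sigma'+\lceil2N\eta\rceil+k\big)$$

with probability at most $8\cdot2^{-k}$. Its expectation is thus $O(1/\sigma'+N\eta)$.

In the Gaussian case, let $a=\sqrt{2\ln N}>1$, $z_0=a\sigma$ and $\sigma'=\sigma/a$. In the uniform case, let $z_0=\sigma$ and $\sigma'=\sqrt{\sigma/N}$. For $z>z_0$, replace $\rho(z)$ by $\rho(z_0)e^{-(z-z_0)/\sigma'}$.

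The resulting function dominates $\rho$ and satisfies (8). In the Gaussian case this holds because the concave function $\ln\rho$ is continued by its tangent. The integral is at most $1+\sigma'\rho(z_0)$. After normalization we may therefore take $\eta=1/N$ and $\eta=\sigma'/(2\sigma)$, respectively. □

### 4.3 The integrality gap

Görtz and Klose (2006, Prop. 2) show that $Z/Z^{LP}$ is unbounded for two suppliers and one sink. Under a smooth distribution a large gap is unlikely, however large the instance.

**Proposition 5.** *If $b$ has a $\delta$-smooth distribution, then for every $\tau\ge1$,*

$$\Pr\Big[Z>\frac{7\tau}\delta Z^{LP}\Big]\le\frac{36+24\ln\tau}\tau.$$

*Proof.* Draw $(b,h)$ from (9) and use $B=\infty$. If $r_ex_e>0$, put

$$w_e=r_ex_e/L,\qquad\lambda_e=\delta\gamma_e/L.$$

Otherwise put $w_e=\lambda_e=0$. Then $\sum_ew_e\le1$ and $\delta F=L\sum_e\lambda_e$. In the following two cases we fix $e$ and $h$, sum over $b$, and finally sum over $h$.

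*Case 1: $0<\lambda_e(b)\le1$.* Let $b'=b+\lfloor\delta u_e\rfloor\chi_e$. By Lemma 2,

$$r_ex_e(b')\ge\delta\gamma_e,\qquad L(b')\le L(b)+\delta\gamma_e\le2L(b).$$

Hence $\lambda_e(b)\le2w_e(b')$. Lemma 3(b) gives

$$\mathbb E\big[\lambda_e\mathbf 1\{\lambda_e\le1\}\big]\le6\,\mathbb E[w_e].\tag{13}$$

*Case 2: $\lambda_e(b)>y$ for a given $y\ge1$.* Then $L(b)<\delta\gamma_e/y$, and so $1\le x_e(b)<\delta u_e/y$. For $t=0,\dots,\lfloor\delta u_e\rfloor$ we have $L(b+t\chi_e)\le2\delta\gamma_e$. It follows that

$$\sum_tw_e(b+t\chi_e)\ge\sum_t\frac{1+t}{2\delta u_e}\ge\frac{\delta u_e}4.$$

A given vector $b'=b+t\chi_e$ arises from at most $\delta u_e/y$ such pairs $(b,t)$, because $t=x_e(b')-x_e(b)$. By Lemma 3(b),

$$\frac{\delta u_e}4\sum_{b:\ \lambda_e(b)>y}P(b,h)\le\frac{3\delta u_e}y\sum_{b'}P(b',h)\,w_e(b').$$

Hence

$$\Pr[\lambda_e>y]\le12\,\mathbb E[w_e]/y.\tag{14}$$

Adding (13), the case $y=1$ of (14), and the integral of (14) over $[1,\tau]$ gives

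$$\mathbb E[\min\{\lambda_e,\tau\}]\le(18+12\ln\tau)\,\mathbb E[w_e].$$

If $\delta F>\tau L$, then $\sum_e\min\{\lambda_e,\tau\}\ge\tau$. By Markov's inequality, $\Pr[\delta F>\tau L]\le(18+12\ln\tau)/\tau$.

Now let $b$ satisfy $Z>7\tau Z^{LP}/\delta$. By Lemma 3(a), $L\le6Z^{LP}$ holds with probability at least $1/2$ over $h$. In that event, Lemma 1(c) and $\tau/\delta\ge10$ give

$$F\ge Z-L>6\tau Z^{LP}/\delta\ge\tau L/\delta.$$

The total probability of such vectors $b$ is therefore at most $2\Pr[\delta F>\tau L]$. □

## 5 A lower bound for all polynomial algorithms

**Proposition 6.** *There are absolute constants $\kappa,\sigma_0>0$ with the following property. Fix a rational $\sigma\in(0,\sigma_0]$ and take Laplace, Gaussian or uniform noise of scale $\sigma$. Suppose that, for every nominal FCTP instance, a randomized polynomial algorithm finds a solution of cost at most*

$$\frac{\kappa}{\sigma\ln(1/\sigma)}\,Z$$

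*with probability at least $1/2$, conditioned on feasibility. Then NP = RP. This holds even if all unit costs are zero.*

We reduce from label cover. An instance is a bipartite graph with left vertices $U$, right vertices $W$ and $M$ edges. Each edge $a=(u,w)$ has a map $\pi_a:\{1,\dots,R\}\to\{1,\dots,R\}$. A labeling $\ell$ of the vertices *satisfies* $a$ if $\pi_a(\ell(u))=\ell(w)$.

The following is a standard consequence of Arora et al. (1998) and Raz (1998), in the regular form of Feige (1998). There is a constant $c\ge1$ such that, for every $\epsilon\in(0,1/2]$, it is NP-hard to distinguish between two cases:

- some labeling satisfies all edges;
- no labeling satisfies more than $\epsilon M$ edges.

This holds even if $R$ and all vertex degrees are at most $\epsilon^{-c}$.

Representing labels by lanes with a fixed charge follows the reductions for fixed-cost flow of Even et al. (2005) and Chakrabarty et al. (2013). The new difficulty is that every label needs spare supply to absorb its noise. The spare supply of all unused labels would be enough to meet the demand for free. We avoid this by giving every left label a deficit, and covering the deficits from a common reserve whose total is sharply concentrated.

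*Proof of Prop. 6.* Put $\epsilon=\sigma^3$ and $\theta_0=8(3c+1)\sigma\ln(1/\sigma)$. Choose a rational $\theta\in[\theta_0,2\theta_0]$, and let

$$\Lambda=1/(70\theta)\le1/\sigma.$$

Take $\sigma_0\le10^{-5}$ so small that $\theta\le1/2000$. By forming disjoint copies, we may assume that $M$ exceeds any constant depending on $\sigma$.

*Construction.* A *hub* is a pair of a vertex and a label. It is left or right according to its vertex, and its degree is that of the vertex. Node $v$ of the FCTP has nominal size $\bar b_v=Mn_v$, where $n_v$ is given below.

| Node | Type | One for each | $n_v$ |
|---|---|---|---|
| $o_u$ | supplier | $u\in U$ | $\deg u$ |
| $z_{a\alpha}$ | supplier | edge $a$ and label $\alpha$ | $1$ |
| $s_q$ | supplier | right hub $q$ | $(1+4\theta)\deg q$ |
| reserve | supplier | edge | $4\theta R+1/20$ |
| $t_q$ | sink | left hub $q$ | $(1+4\theta)\deg q$ |
| $t_q$ | sink | right hub $q$ | $\deg q$ |
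| $d_w$ | sink | $w\in W$ | $\deg w$ |

Every hub $q$ has one *paid* lane, with fixed charge $\deg q$. For a left hub $q=(u,\alpha)$, it leads from $o_u$ to $t_q$. For a right hub $q=(w,\alpha)$, it leads from $s_q$ to $d_w$. The remaining lanes are free:

- from $z_{a\alpha}$, where $a=(u,w)$, to $t_{(u,\alpha)}$ and to $t_{(w,\pi_a(\alpha))}$;
- from $s_q$ to $t_q$, for every right hub $q$;
- from every reserve supplier to every sink.

We say that $z_{a\alpha}$ *belongs* to the left hub $(u,\alpha)$. There are $O(RM)$ nodes, and $\sum_vn_v\le10RM$.

*The noise.* We measure quantities in multiples of $M$ and write $\beta(v)=b_v/M$. Define

$$\xi_v=\max\{0,\ |\beta(v)-n_v|-\theta n_v\},\qquad\Xi=\sum_v\xi_v.$$

For a left hub, let $D_q$ be $\beta(t_q)$ minus the total size of the suppliers belonging to $q$. For a right hub, let $D_q=\beta(s_q)-\beta(t_q)$. Let $\Xi_q$ be the sum of $\xi_v$ over the nodes that occur in $D_q$. Since

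$$(1+4\theta)(1-\theta)\ge1+\theta,\qquad(1+4\theta)(1+\theta)-(1-\theta)\le7\theta,$$

every hub satisfies

$$-\Xi_q\le D_q\le7\theta\deg q+\Xi_q.\tag{15}$$

Let $S$ be the total size of the reserve minus $\sum_{q\text{ left}}D_q$. Call $b$ *typical* if

$$\Xi\le M/200\quad\text{and}\quad M/40\le S\le M/10.\tag{16}$$

We show that $b$ is typical with probability at least 0.9. All three distributions satisfy $\mathbb E[e^{|\zeta|/(2\sigma)}]\le3$. If $|\zeta|\le\theta/2$, then $|e^\zeta-1|\le\theta$. Otherwise

$$|e^\zeta-1|\le e^{|\zeta|/(4\sigma)}\le e^{|\zeta|/(2\sigma)}e^{-\theta/(8\sigma)}.$$

Consequently,

$$\mathbb E\big[\max\{0,|e^\zeta-1|-\theta\}\big]\le3\sigma^{3c+1}\le3\sigma/R.\tag{17}$$

Rounding in (5) changes each $\beta(v)$ by at most $1/M$, and hence changes $\Xi$ and $S$ by $O(R)$. Thus $\mathbb E[\Xi]\le30\sigma M+O(R)$. By Markov's inequality, the first condition in (16) fails with probability at most $0.06+o(1)$ as $M\to\infty$.

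Without rounding, $S$ is a sum of independent terms. Its mean is $\mathbb E[e^\zeta]M/20$, and its variance is $O(M)$ for fixed $\sigma$. Jensen's inequality and (17) give $1\le\mathbb E[e^\zeta]\le3/2$. By Chebyshev's inequality, the second condition fails with probability $o(1)$.

From now on let $b$ be typical.

*Case 1: A labeling $\ell$ satisfies all edges.* Call the hubs given by $\ell$ *chosen*. Their paid lanes cost $2M$ in total. Assign suppliers to sinks as follows.

- At a left hub $q$ that is not chosen, $t_q$ gets the suppliers belonging to $q$. The shortfall is at most $D_q+\Xi_q$.
- At a right hub $q$ that is not chosen, $t_q$ gets $s_q$. The shortfall is at most $\Xi_q$.
- For each $u\in U$, the sink $t_{(u,\ell(u))}$ gets $o_u$. For each $w\in W$, the sink $t_{(w,\ell(w))}$ gets all $z_{a\ell(u)}$ with $a=(u,w)$, and $d_w$ gets $s_{(w,\ell(w))}$.

The required lanes exist because $\ell$ satisfies all edges, and no supplier is assigned twice. As in (15), each sink of the third kind falls short by at most $7\theta$ times the degree of its vertex, plus the $\xi_v$ of the nodes involved. The total shortfall is therefore at most

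$$\sum_{q\text{ left, not chosen}}D_q+21\theta M+\Xi\ \le\ \sum_{q\text{ left}}D_q+21\theta M+2\Xi\ \le\ \sum_{q\text{ left}}D_q+S.$$

The last expression is the size of the reserve, which can thus cover the shortfall. The instance is feasible and $Z\le2M$.

*Case 2: No labeling satisfies more than $\epsilon M$ edges.* Suppose that a feasible solution costs at most $\Lambda M$. Call a vertex *heavy* if more than $20\Lambda$ of its paid lanes are used. The heavy vertices have total degree at most $M/20$. Let $Q$ be the set of hubs whose paid lane is used and whose vertex is not heavy. Then $\sum_{q\in Q}\deg q\le\Lambda M$.

Let $G$ be the set of suppliers $z_{a\alpha}$, $a=(u,w)$, for which both $(u,\alpha)$ and $(w,\pi_a(\alpha))$ lie in $Q$. Independently give each vertex a uniformly random label among those it has in $Q$, and an arbitrary label if it has none. This satisfies at least $|G|/(20\Lambda)^2$ edges in expectation. Hence

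$$|G|\le400\Lambda^2\epsilon M\le400\sigma M.$$

Consider the following sinks: the $d_w$ with $w$ not heavy, the $t_q$ of right hubs in $Q$, and the $t_q$ of left hubs outside $Q$. They receive flow only from

- the reserve,
- the $s_q$ with $q\in Q$,
- the suppliers belonging to left hubs outside $Q$,
- the suppliers in $G$, and
- the $o_u$ with $u$ heavy.

The demand of these sinks is at most the capacity of these suppliers. Rearranging this inequality gives

$$\sum_{w\text{ not heavy}}\beta(d_w)\ \le\ S+\sum_{q\in Q}D_q+\sum_{z\in G}\beta(z)+\sum_{u\text{ heavy}}\beta(o_u).$$

The left-hand side is at least $(1-\theta)\frac{19}{20}M-\Xi>0.9M$. By (15) and (16), the right-hand side is at most

$$\frac M{10}+(7\theta\Lambda M+\Xi)+\Big(2|G|+\frac M{10}+\Xi\Big)<0.4M.$$

This is a contradiction. Thus no feasible solution costs at most $\Lambda M$.

*The decision procedure.* Choose $\kappa=1/(2240(3c+1))$, so that the assumed ratio is at most $\Lambda/2$. Given a label cover instance, sample $b$ within statistical distance 0.01, which takes polynomial time. Reject if $b$ is not typical. Otherwise run the algorithm, and accept if it returns a feasible solution of cost at most $\Lambda M$.

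In Case 2 we never accept. In Case 1 the instance is feasible with probability at least 0.9, so we accept with probability at least $0.45-0.1-0.01>0.3$. Repetition gives NP = RP. □

## 6 Conclusions

Under Laplace noise of scale $\sigma$ on the supplies and demands, the best polynomial-time ratio for the FCTP lies between $\Omega(1/(\sigma\log(1/\sigma)))$ and $O(1/\sigma)$. The lower bound assumes NP ≠ RP and small $\sigma$. The upper bound is attained by linear programming alone, and it holds for every choice of lanes and non-decreasing concave costs. In this model, costs and lanes alone cannot force a ratio that grows with the instance.

The results have limits. The constants are large and do not account for the very small errors seen in experiments. Prop. 5 concerns the value of the usual LP relaxation, whereas the guarantee for a solution is proved only for the randomized linearization. The upper bound does not extend to networks with transshipment nodes, since perturbing the demands of a directed Steiner tree instance does not change that problem. It remains open whether the factor $\log(1/\sigma)$ can be removed, and whether a ratio independent of $N$ is possible for Gaussian or uniform noise.
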